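\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{tikz}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newenvironment{proof}{\par\noindent{\itshape Proof.}}{\hfill$\square$\par\medskip}

\begin{document}

\title{Topological Clusters in Multi-Agent Networks: A~Short Proof of Their Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider single-integrator consensus networks over a fixed finite directed graph. A topological cluster is a maximal set of nodes that have a common limit for all positive edge weights and all initial values. Ma, Lee, Moore, Ahn, and Oh have characterized these clusters as the maximal sets that have a spanning tree and can be entered from outside only at its root. We give a short, self-contained proof of their theorem. We take a steady state with as many distinct values as possible and show, by a single perturbation, that each of its level sets has the required form. The proof makes no connectivity assumption and uses no block decomposition of the Laplacian, no graph condensation, and no disjoint paths.
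\end{abstract}

\section{Introduction}
Agreement among interacting agents is a basic subject of networked control \cite{olfati}. A directed network of single integrators reaches consensus from all initial values exactly when its graph has a spanning tree \cite{ren}. Otherwise, the nodes may settle into several clusters, which have been described in a number of ways \cite{chebotarev,monaco,erkan}. The authors of \cite{chebotarev} have expressed the limit of the network in terms of weighted spanning forests. The authors of \cite{monaco} have related clusters to almost equitable partitions. In \cite{erkan}, primary and secondary layer subgraphs have been introduced to count the consensus equilibria of discrete-time networks.

The authors of \cite{ma} have defined topological clusters, whose nodes agree in the limit whatever the positive edge weights are. Their main theorem \cite[Theorem 3.1]{ma} identifies these clusters with the maximal sets that have a spanning tree and receive outside edges at no node other than its root. The difficult part is to show that agreement forces this structure. In \cite{ma}, this part is treated by a nested case analysis of partitioned Laplacian matrices.

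The closest other result that we know of concerns Markov chains. Building on \cite{leroux}, the authors of \cite{engelen} have studied the classes of states that reach a target with equal probability for all transition probabilities on a given graph. They have shown that such a class is left through a unique exit state; see also \cite[Section 5]{engelen2}. Their proof takes a finest choice of probabilities, under which different classes have different values, and derives a contradiction from two disjoint paths.

Two ingredients of our proof have precedents in these works. The use of a finest steady state appears in \cite{engelen}. The observation that a node with a higher neighbor also has a lower one is \cite[Lemma 6]{leroux}, and a similar condition defines directed $s$-$t$ numberings \cite{cheriyan}. We also note that perturbations at a state whose successors lie in different classes are used in \cite{fatmi}, for a related equivalence on labelled Markov chains.

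Our contribution is a simpler proof of the theorem of \cite{ma}, for every finite directed graph with positive weights. It rests on one step which, to our knowledge, is new. Given a steady state, we delete all edges entering the nodes that disagree with a neighbor. A small multiple of any steady state of the remaining graph can then be added to the given one, and the sum is a steady state of the original graph for suitable weights. When the given steady state is finest, this yields the spanning tree and the restriction on outside edges together.

Section~\ref{sec_preliminaries} fixes notation and proves the standard convergence facts that we need. Section~\ref{sec_clusters} contains the proof of the theorem. Section~\ref{sec_example} illustrates the main step and compares the proof with the earlier ones, and Section~\ref{sec_conclusion} concludes.

\section{Preliminaries} \label{sec_preliminaries}
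We write $\mathbf{1}$ for the all-ones vector. A graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ has nodes $\mathcal{V}=\{1,\ldots,N\}$, and its edges are ordered pairs of distinct nodes. The edge $(j,i)$ enters $i$, and the neighbors of $i$ form the set $\mathcal{N}_i=\{j:(j,i)\in\mathcal{E}\}$. For $\mathcal{S}\subseteq\mathcal{V}$, the induced subgraph is $\mathcal{G}[\mathcal{S}]$. The \emph{level sets} of $v\in\mathbb{R}^N$ are the nonempty sets of the form $\{i:v_i=c\}$.

A path from $r$ to $i$ is a sequence $r=i_0,\ldots,i_k=i$, $k\ge0$, in which each $(i_{s-1},i_s)$ is an edge. If one exists, $i$ is reachable from $r$. A \emph{root} of a graph is a node from which all nodes are reachable or, equivalently, the root of a directed spanning tree.

A choice of weights assigns an arbitrary number $a_{ij}>0$ to each edge $(j,i)$. The network over $\mathcal{G}$ is
\begin{align} \label{eq_network}
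\dot{x}_i=\sum_{j\in\mathcal{N}_i}a_{ij}(x_j-x_i),\qquad i\in\mathcal{V}.
\end{align}
We write it as $\dot{x}=-Lx$, which defines the Laplacian matrix $L=[l_{ij}]$. The next lemma is standard (see, e.g., \cite{chebotarev}), and we prove it for completeness.

\begin{lemma} \label{lem_limit}
For any graph and any weights, the limit $P=[p_{ij}]=\lim_{t\to\infty}e^{-tL}$ exists. It satisfies $P\mathbf{1}=\mathbf{1}$ and $LP=0$, and $p_{ir}=0$ unless $i$ is reachable from $r$.
\end{lemma}

\begin{proof}
For $t\ge0$ and $c=\max_i l_{ii}$, the matrix $e^{-tL}=e^{-ct}e^{t(cI-L)}$ is nonnegative. Its rows sum to one because $L\mathbf{1}=0$, so it is bounded. By Gershgorin's theorem, each eigenvalue of $L$ lies in a disc $|\lambda-l_{ii}|\le l_{ii}$, and hence is zero or has positive real part. Thus $e^{-tL}$ is a polynomial in $t$ plus a term tending to zero. Being bounded, the polynomial is a constant $P$, and $P\mathbf{1}=\mathbf{1}$. Differentiating $e^{-sL}P=P$ at $s=0$ gives $LP=0$. If $i$ is not reachable from $r$, the $(i,r)$ entry of every power of $L$ is zero, and so $p_{ir}=0$.
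\end{proof}

\section{Clusters in Consensus Networks} \label{sec_clusters}
We begin by describing the possible limits of \eqref{eq_network} without reference to the weights. The characterization of topological clusters is then derived from this description.

\subsection{Steady states of networks over weighted graphs}
Call $v\in\mathbb{R}^N$ a \emph{steady state of $\mathcal{G}$} if $Lv=0$ for \emph{some} choice of weights on $\mathcal{G}$. These are exactly the limits of \eqref{eq_network} as the weights and initial values vary. Indeed, $x(t)\to Px(0)$ with $LP=0$, and a solution starting in the kernel of $L$ is constant. The clusters of a solution are the level sets of its limit.

Given $v$, a neighbor $j$ of $i$ is \emph{higher} if $v_j>v_i$ and \emph{lower} if $v_j<v_i$.

\begin{lemma} \label{lem_sign}
A vector $v$ is a steady state of $\mathcal{G}$ if and only if every node satisfies the following condition:
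\begin{enumerate}
\item[(B)] It has both a higher and a lower neighbor, or it has neither.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\sum_{j\in\mathcal{N}_i}a_{ij}(v_j-v_i)=0$, the sum has terms of both signs or no nonzero term, which is (B). Conversely, let node $i$ have $m_+$ higher and $m_-$ lower neighbors. Set $a_{ij}=1/(m_+|v_j-v_i|)$ for the higher ones, $a_{ij}=1/(m_-|v_j-v_i|)$ for the lower ones, and $a_{ij}=1$ for the other neighbors. Under (B), the sum equals $1-1$ or has no nonzero term. Doing this at every node gives $Lv=0$.
\end{proof}

\subsection{Topological clusters}

\begin{definition}[Topological cluster \cite{ma}] \label{def_cluster}
A topological cluster is a set of nodes, maximal under inclusion, whose states in \eqref{eq_network} have a common limit for every choice of weights and initial values.
\end{definition}

In other words, it is a maximal set on which every steady state of $\mathcal{G}$ is constant. We now state and prove the theorem.

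\begin{theorem}[{\cite[Theorem 3.1]{ma}}] \label{thm_main}
Let $\mathcal{G}$ be any finite directed graph. The topological clusters of \eqref{eq_network} are exactly the sets $\mathcal{S}\subseteq\mathcal{V}$ that are maximal under inclusion among those with the following properties:
\begin{enumerate}
\item[(C1)] $\mathcal{G}[\mathcal{S}]$ has a directed spanning tree;
\item[(C2)] At most one node of $\mathcal{S}$ has a neighbor outside $\mathcal{S}$, and such a node is a root of $\mathcal{G}[\mathcal{S}]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Together, (C1) and (C2) say that $\mathcal{G}[\mathcal{S}]$ has a root $r$ such that $\mathcal{N}_i\subseteq\mathcal{S}$ for all $i\in\mathcal{S}\backslash\{r\}$. Call such a set \emph{rooted}.

\smallskip
(Step 1) \emph{Every steady state $v$ of $\mathcal{G}$ is constant on every rooted set $\mathcal{S}$.}
This is the usual maximum principle. Let $M$ be the maximum of $v$ on $\mathcal{S}$. A node of $\mathcal{S}\backslash\{r\}$ with value $M$ has no higher neighbor, so by (B) all its neighbors have value $M$. Walking backwards along a path in $\mathcal{G}[\mathcal{S}]$ from $r$ to a node with value $M$, we obtain $v_r=M$. In the same way, $v_r$ is the minimum of $v$ on $\mathcal{S}$.

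\smallskip
Now fix a steady state $u$ of $\mathcal{G}$ with the largest possible number of level sets. Call a node \emph{mixed} if it has a neighbor outside its own level set of $u$. Let $\mathcal{H}$ be the graph obtained from $\mathcal{G}$ by deleting all edges that enter mixed nodes.

\smallskip
(Step 2) \emph{Every steady state $y$ of $\mathcal{H}$ is constant on every level set of $u$.}
Put
\begin{align*}
z=u+\varepsilon y,
\end{align*}
with $\varepsilon>0$ so small that $u_i<u_j$ implies $z_i<z_j$. A mixed node has a higher and a lower neighbor in $\mathcal{G}$ for $u$, and hence for $z$. Any other node $i$ has the same neighbors $j$ in $\mathcal{G}$ as in $\mathcal{H}$, and $z_j-z_i=\varepsilon(y_j-y_i)$ for each of them, so it inherits (B) from $y$. By \textbf{Lemma~\ref{lem_sign}}, $z$ is a steady state of $\mathcal{G}$. Its level sets refine those of $u$ and cannot be more numerous, so they are the same. Thus $y=(z-u)/\varepsilon$ is constant on each of them.

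\smallskip
(Step 3) \emph{Every level set $\mathcal{S}$ of $u$ is rooted.}
Let $P$ be the matrix of \textbf{Lemma~\ref{lem_limit}} for $\mathcal{H}$ with unit weights. Since $P\mathbf{1}=\mathbf{1}$, some column of $P$, say column $r$, is nonzero at a node of $\mathcal{S}$. This column is a steady state of $\mathcal{H}$, so by Step~2 it is nonzero throughout $\mathcal{S}$. Hence every node of $\mathcal{S}$ is reachable from $r$ in $\mathcal{H}$. No edge of $\mathcal{H}$ joins different level sets of $u$, so $r$ lies in $\mathcal{S}$ and is a root of $\mathcal{G}[\mathcal{S}]$. Each $i\in\mathcal{S}\backslash\{r\}$ is entered by an edge of $\mathcal{H}$, so it is not mixed, that is, $\mathcal{N}_i\subseteq\mathcal{S}$.

\smallskip
By Steps 3 and 1, the level sets of $u$ are rooted, and every steady state of $\mathcal{G}$ is constant on them. Conversely, $u$ is constant on any set with either of these two properties, so such a set lies within a level set of $u$. The maximal rooted sets and the topological clusters therefore both coincide with the level sets of $u$.
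\end{proof}

\textbf{Definition~\ref{def_cluster}} lets the initial values vary, as does the proof in \cite{ma}. Our proof also covers the reading in which they are fixed, provided that they are generic.

\begin{corollary} \label{cor_generic}
For every finite directed graph, there are weights and a finite union $\mathcal{Z}$ of hyperplanes in $\mathbb{R}^N$ such that, for each $x(0)\notin\mathcal{Z}$, the clusters of the solution of \eqref{eq_network} are exactly the topological clusters. In particular, \textbf{Theorem~\ref{thm_main}} remains true if $x(0)\notin\mathcal{Z}$ is fixed and only the weights vary in \textbf{Definition~\ref{def_cluster}}.
\end{corollary}

\begin{proof}
Take $u$ as above and weights on $\mathcal{G}$ with $Lu=0$. The corresponding limit matrix satisfies $Pu=u$. If $i$ and $j$ lie in different topological clusters, then $u_i\ne u_j$, so rows $i$ and $j$ of $P$ differ. The initial values for which $i$ and $j$ have the same limit thus form a hyperplane. Let $\mathcal{Z}$ be the union of these hyperplanes.
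\end{proof}

\begin{remark}
We add two comments on the statements:
\begin{itemize}
\item Some initial values must in general be excluded in \textbf{Corollary~\ref{cor_generic}}, since all nodes agree when $x(0)=\mathbf{1}$.
\item Maximality in \textbf{Theorem~\ref{thm_main}} cannot be tested by adding one node at a time. For the edges $(1,2)$, $(1,3)$, $(2,3)$, and $(3,2)$, the sets $\{1\}$ and $\{1,2,3\}$ are rooted, while $\{1,2\}$ and $\{1,3\}$ are not.
\end{itemize}
\end{remark}

\section{Example} \label{sec_example}

\subsection{Splitting a cluster}

\begin{figure}
\centering
\begin{tikzpicture}[agent/.style={circle,draw,thick,inner sep=2pt}]
\node[agent] (n1) at (0,0.7) {1};
\node[agent] (n2) at (0,-0.7) {2};
\node[agent] (n3) at (1.8,0.7) {3};
\node[agent] (n4) at (1.8,-0.7) {4};
\node[agent] (n5) at (3.3,0) {5};
\node[agent] (n6) at (4.7,0) {6};
\draw[thick,dashed,->] (n1) -- (n3);
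\draw[thick,dashed,->] (n1) -- (n4);
\draw[thick,dashed,->] (n2) -- (n3);
\draw[thick,dashed,->] (n2) -- (n4);
\draw[thick,->] (n3) -- (n5);
\draw[thick,->] (n4) -- (n5);
\draw[thick,<->] (n5) -- (n6);
\end{tikzpicture}
\caption{A graph $\mathcal{G}$. The dashed edges enter mixed nodes, and the solid edges form $\mathcal{H}$.}
\label{fig_example}
\end{figure}

If a level set of a steady state is not rooted, the perturbation in Step~2 can be used to split it. For the graph in Fig.~\ref{fig_example}, unit weights admit the steady state $u=[0,4,2,2,2,2]^T$. Nodes 3 and 4 are both mixed, so the level set $\{3,4,5,6\}$ is not rooted. The third column of the limit matrix of $\mathcal{H}$ is $y=[0,0,1,0,\tfrac12,\tfrac12]^T$, and $\varepsilon=1$ gives
\begin{align*}
z=[0,4,3,2,\tfrac52,\tfrac52]^T.
\end{align*}
This is a steady state of $\mathcal{G}$, with $a_{32}=3$ and all other weights equal to one. Its level sets $\{1\}$, $\{2\}$, $\{3\}$, $\{4\}$, and $\{5,6\}$ are rooted, so they are the topological clusters.

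\subsection{Comparison with existing proofs}
The necessity proof in \cite{ma} treats separately the failure of (C1), of (C2), and of maximality, with five subcases for the first and two for the second. It draws on a decomposition of graphs without a spanning tree and on the invertibility of Laplacian blocks. Several subcases end with the assertion that two weight-dependent limits cannot always coincide. Steps~2 and~3 replace this whole analysis, and \textbf{Lemma~\ref{lem_sign}} supplies the weights that separate the limits.

The Markov chain argument in \cite{engelen} corresponds, after reversing edges, to a graph in which every node is reachable from at least one of two nodes without neighbors. Applying it to \textbf{Theorem~\ref{thm_main}} therefore requires a reduction to this case. The argument itself uses that one choice of probabilities separates all classes, constructs an ascending and a descending path, and uses that such disjoint paths contradict equivalence. Our proof needs neither the reduction nor the pair of paths. Simultaneous separation of all clusters is not needed in advance and comes out as a conclusion.

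\section{Conclusion} \label{sec_conclusion}
We gave a short proof of the characterization of topological clusters in \cite{ma}, for single-integrator networks over any finite directed graph with positive weights. Beyond the convergence of the network, it uses a sign condition for steady states, the maximum principle, and one perturbation. The same proof showed that, for generic initial values, a single choice of weights separates all topological clusters.

\end{document}
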